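\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{^{[\perp]}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
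\newcommand{\sv}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}
\newcommand{\sm}[4]{\left[\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right]}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{On exact conditions and minimal dimensions for geometric and descriptor representations of linear port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine which finite-dimensional, linear, time-invariant port-Hamiltonian (pH) descriptor systems can be represented by a Dirac, a Lagrange and a maximal resistive structure, with no assumption on the common kernel of the energy matrices $E$ and $Q$. A rank identity decides whether the input-output trajectories can be reproduced. One further subspace identity decides whether the state and the Hamiltonian can be kept as well, and for such conversions we find the least possible dimensions in both directions. If only inputs and outputs are kept, a geometric system with $n$ states and $m$ external ports has a descriptor form with $Q=I$ and at most $n+m$ variables. For nonnegative Lagrange structures we also find the least number of these variables.
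\end{abstract}

\section{Introduction}
Large engineering models are usually assembled from components that exchange energy, and port-Hamiltonian (pH) systems record this exchange in the structure of their equations \cite{vdSJ14,MU23}. For linear systems with algebraic constraints, two formalisms are in use. In the geometric one, a Dirac structure routes the power, a Lagrange structure stores energy, and a resistive structure dissipates it. In the descriptor formalism \cite{BMXZ18}, the model is a differential-algebraic equation (DAE)
\begin{equation}\label{e:dae}
\begin{bmatrix}\ddt Ez\\ y\end{bmatrix}
=\begin{bmatrix}J-R&B-P\\(B+P)^*&S+N\end{bmatrix}
\begin{bmatrix}Qz\\u\end{bmatrix}
\end{equation}
whose coefficients have the symmetries listed in Definition~\ref{d:desc}. We call the number of components of $z$ its \emph{order}. Modeling tends to produce the first form and computation tends to need the second. We therefore ask when one form can be converted into the other, and how small the result can be. All systems in this paper are finite-dimensional and have constant coefficients.

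Van der Schaft and Maschke \cite{vdSM18} related the two formalisms for closed lossless systems. Dissipation was included in \cite{GHR21,MvdS23}. In \cite{vdSM22}, van der Schaft and Mehrmann derived a system \eqref{e:dae} from any geometric system with external ports. They also observed that factoring the dissipation matrix may save resistive ports \cite[Remark 3.11]{vdSM22}.

The work closest to ours is that of Gernandt, Philipp, Preuster and Schaller \cite{GPPS23}, who treat both directions. Given a geometric system with $n$ states, $r$ resistive ports and $m$ external ports, their Theorem~15 produces a system \eqref{e:dae} with $Q=I$, $P=0$, $S=0$ and the same input-output trajectories. Its order is $n+r+p$, where $p$ is the sum of the kernel dimensions of the three structures. Their Theorem~18, which builds on \cite{MM19}, converts a system \eqref{e:dae} of order $n$ into a geometric one with $n+m$ resistive ports, provided that
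\begin{equation}\label{e:kernel}
\ker E\cap\ker Q=\{0\}.
\end{equation}
They leave open what happens without \eqref{e:kernel}, and whether the dimensions of the geometric representation can be lowered.

More recently, Fischer and Reis \cite{FR26} carried both conversions over to Hilbert spaces, and nonlinear systems were studied in \cite{MvdS26}. The passage to the geometric form in \cite[Proposition 4.1]{FR26} assumes that the energy operators parametrize a Lagrange structure bijectively, which for \eqref{e:dae} is again condition \eqref{e:kernel}. The descriptor form in \cite[Theorem 4.4]{FR26} retains the resistive variables and the multipliers of the Dirac structure.

Our main result, Theorem~\ref{t:d2g}, answers the two questions of \cite{GPPS23} just mentioned. A system \eqref{e:dae} has the input-output trajectories of a geometric system if and only if
\begin{equation}\label{e:rank}
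\rank\begin{bmatrix}sE-(J-R)Q&B-P\end{bmatrix}
=\rank\begin{bmatrix}sE-(J-R)Q\\(B+P)^*Q\end{bmatrix}
\end{equation}
over the field of rational functions in $s$. One may also wish to keep the state $Ez$ and the Hamiltonian, or in addition the effort $Qz$ as in \cite{GPPS23}. In each case one more condition is necessary and sufficient. It concerns the consistent states on which the energy form degenerates. The three criteria are distinct and each can fail, so \eqref{e:kernel} cannot simply be dropped. Among the geometric systems with the given state and Hamiltonian, we find the least state dimension and the least number of resistive ports, and one system attains both.

In the opposite direction, Theorem~\ref{t:g2d} gives the least order of a pH descriptor system with the given state and Hamiltonian, and it decides when $Q=I$ is possible. If only inputs and outputs are kept, we obtain bounds that involve neither $r$ nor $p$: order $n+m$ suffices for $Q=I$, and order $n+2m$ suffices if also $P=0$ and $S=0$. For nonnegative Lagrange structures, Theorem~\ref{t:passive} gives the least order for each of these two forms, and both are at most $n+m$. Moreover, under \eqref{e:rank} the input-output trajectories of \eqref{e:dae} can be realized with $Q=I$ without raising the order, in contrast to the construction in \cite[Remark 19]{GPPS23}.

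Several of our tools are classical. We use Wong's recursion for the consistent states \cite{Won74} and the removal of output-nulling subspaces \cite{Sch88,KS91}. We describe a dissipative system by a nonnegative subspace, as in state/signal theory \cite{Kur10}. Enlarging the state to accommodate a storage function is in the spirit of \cite{Wil04,vdSM18}. A forerunner of our subspace conditions is the kernel inclusion in \cite[Proposition 3.3]{CGH22}, which decides whether a solution of the Kalman--Yakubovich--Popov inequality yields a pH form. The principal new steps are Propositions~\ref{p:nec} and~\ref{p:suff}, which identify the obstruction to a geometric representation and show that there is no other.

Section~\ref{s:prelim} provides the linear algebra. Section~\ref{s:systems} introduces the two classes of systems and the invariants used to compare them. The theorems are proved in Section~\ref{s:equiv}, and Section~\ref{s:concl} lists what remains open.

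\section{Preliminaries on linear relations}\label{s:prelim}
\noindent\textbf{Notation:} The field $\K$ is $\R$ or $\C$, and spaces of dimension zero are allowed. We write $\ip xy=y^*x$, and $\perp$ refers to this inner product. The graph of a matrix $H$ is $\gr H=\{(x,Hx)\}$. For a subspace $\cA$ of a product of two spaces, $\dom\cA$ and $\ran\cA$ are its projections onto the first and second factor, and $\ker\cA=\{f:(f,0)\in\cA\}$.

\begin{defn}
A subspace of $\K^q\times\K^q$ is
\begin{itemize}
\item[(i)] \emph{symmetric} if $\ip x{e'}=\ip e{x'}$ for any two of its elements $(x,e)$, $(x',e')$, and a \emph{Lagrange structure} if it is symmetric of dimension $q$;
\item[(ii)] a \emph{nonnegative Lagrange structure} (resp.\ a \emph{maximal resistive structure}) if it is a Lagrange structure on which $\ip xe\ge0$ (resp.\ $\ip xe\le0$);
\item[(iii)] \emph{monotone} if its elements $(f,e)$ satisfy $\Re\ip fe\ge0$, and \emph{maximal monotone} if it is monotone of dimension $q$;
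\item[(iv)] a \emph{Dirac structure} if it has dimension $q$ and its elements satisfy $\Re\ip fe=0$.
\end{itemize}
\end{defn}

A symmetric subspace $\cL$ defines a Hermitian form on $\dom\cL$ by
\[
h_\cL(x,x')=\ip x{e'}=\ip e{x'},\qquad (x,e),(x',e')\in\cL.
\]
For $U\subset\dom\cL$ put $U^\circ=\{x\in\dom\cL:h_\cL(x,U)=0\}$. If $\cL$ is a Lagrange structure, then $(\ran\cL)^\perp=\ker\cL$, so $\ker\cL$ is the radical of $h_\cL$. In that case every subspace $U$ with $\ker\cL\subset U\subset\dom\cL$ satisfies
\begin{equation}\label{e:circ}
U^{\circ\circ}=U,\qquad \dim U+\dim U^\circ=\dim\dom\cL+\dim\ker\cL.
\end{equation}

A \emph{split space} is a space of dimension $2q$ with a Hermitian form $[\cdot,\cdot]$ of signature $(q,q)$. We always equip $\K^q\times\K^q$ with $[(f,e),(f',e')]=\frac12(\ip f{e'}+\ip e{f'})$, and $[\perp]$ denotes orthogonality for this form. A vector $a$ is \emph{neutral} if $[a,a]=0$. A subspace is neutral (resp.\ nonnegative) if all its vectors satisfy $[a,a]=0$ (resp.\ $[a,a]\ge0$). For a neutral subspace $\cI$ we have $\cI\subset\cI\op$, and $\cI\op/\cI$ is a split space of dimension $2(q-\dim\cI)$. These facts and the next lemma are standard, cf.\ \cite{Bog74}.

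\begin{lem}\label{l:split}
Let $\cM$ be a nonnegative subspace of a split space of dimension $2q$.
\begin{itemize}
\item[\rm(i)] We have $\dim\cM\le q$, and every neutral vector of $\cM$ lies in $\cM\op$.
\item[\rm(ii)] If $\dim\cM=q$, every neutral vector of $\cM\op$ lies in $\cM$.
\item[\rm(iii)] If $\dim\cM=q$ and $\cI$ is neutral, the image of $\cM\cap\cI\op$ in $\cI\op/\cI$ is nonnegative of dimension $q-\dim\cI$.
\end{itemize}
\end{lem}
\begin{proof}
The space $\cM$ meets a negative definite subspace of dimension $q$ trivially, and the Cauchy--Schwarz inequality holds on $\cM$. This gives (i). If $a\in\cM\op$ is neutral, then $\cM+\K a$ is nonnegative, which gives (ii). In (iii) we have
\[
\dim(\cM\cap\cI\op)=2q-\dim(\cM\op+\cI)=q-\dim\cI+\dim(\cM\op\cap\cI),
\]
and $\cM\op\cap\cI=\cM\cap\cI$ by (i) and (ii).
\end{proof}

We shall need to extend monotone subspaces while controlling the neutral vectors that are added.

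\begin{lem}\label{l:ext}
Let $\cM_0\subset\K^q\times\K^q$ be monotone, and let $\rho$ be the rank of $[\cdot,\cdot]$ on $\cM_0$.
\begin{itemize}
\item[\rm(i)] There is a maximal monotone $\cM\supset\cM_0$ all of whose neutral vectors lie in $\cM_0$.
\item[\rm(ii)] For every neutral subspace $\cN$ there is a Dirac structure $\cD\subset\K^{q+\rho}\times\K^{q+\rho}$ such that the monotone subspace
$\cM=\{(f,e):(f,-w,e,w)\in\cD\text{ for some }w\in\K^\rho\}$
satisfies $\cM\supset\cM_0$ and $\cM\cap\cN\subset\cM_0$.
\end{itemize}
\end{lem}
\begin{proof}
(i) The neutral vectors of $\cM_0$ form a subspace $\cI$, and $\cM_0/\cI$ is positive definite in $\cI\op/\cI$. Enlarge it to a positive definite subspace of dimension $q-\dim\cI$, and let $\cM$ be the preimage.

(ii) Choose a linear map $w:\cM_0\to\K^\rho$ with $[a,a]=\|w(a)\|^2$. The subspaces
\[
\cD_0=\{(f,-w(a),e,w(a)):a=(f,e)\in\cM_0\},\qquad \cN'=\{(f,0,e,0):(f,e)\in\cN\}
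\]
are neutral. Identify $\cD_0\op/\cD_0$ with $\K^k\times\K^k$ carrying the form $\|\xi\|^2-\|\eta\|^2$. The image of $\cN'\cap\cD_0\op$ is neutral, so it lies in the graph of a unitary matrix $T$. Let $\cD$ be the preimage of $\gr(-T)$. It is neutral of dimension $q+\rho$, it contains $\cD_0$, and $\cD\cap\cN'\subset\cD_0$. If $(f,e)\in\cN$ and $(f,-w,e,w)\in\cD$, then $\|w\|^2=\Re\ip fe=0$. Hence $(f,0,e,0)\in\cD_0$, and so $(f,e)\in\cM_0$.
\end{proof}

The last tool is the representation in \cite[Proposition 3.8]{vdSM22} and \cite[Proposition 8]{GPPS23}.

\begin{prop}\label{p:graph}
Let $\cM\subset\K^q\times\K^q$ be maximal monotone, and let the columns of $G\in\K^{q\times k}$ be a basis of $\ker\cM$. There is a matrix $F$ with $F+F^*\ge0$ such that
\begin{equation}\label{e:graph}
\cM=\{(Fe-G\lambda,e):G^*e=0,\ \lambda\in\K^k\}.
\end{equation}
\end{prop}
\begin{proof}
Lemma~\ref{l:split}(i) gives $\ran\cM\subset\ker G^*$, and both spaces have dimension $q-k$. For $e\in\ker G^*$ let $Fe$ be the unique $f\in\ker G^*$ with $(f,e)\in\cM$, and put $F=0$ on $\ran G$.
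\end{proof}

\section{The two formulations and their invariants}\label{s:systems}
We use the definitions and solution concepts of \cite{GPPS23}. Both formulations lead to inclusions
\begin{equation}\label{e:pair}
(-\dot x,y,e,u)\in\cM,\qquad (x,e)\in\cL,
\end{equation}
where $\cM\subset\K^{n+m}\times\K^{n+m}$ is monotone and $\cL\subset\K^n\times\K^n$ is symmetric. A \emph{trajectory} is a continuous function $(u,x,e,y)$ on $[0,\infty)$ with $x\in C^1$ that satisfies \eqref{e:pair} at every time. We call $x$ the \emph{state}, $e$ the \emph{effort}, and $\frac12h_\cL(x,x)$ the \emph{Hamiltonian}.

\subsection{Geometric pH systems}
\begin{defn}[\cite{vdSM22,GPPS23}]
A \emph{geometric pH system} with $n$ states, $r$ resistive ports and $m$ external ports consists of a Dirac structure $\cD\subset\K^{n+r+m}\times\K^{n+r+m}$, a Lagrange structure $\cL\subset\K^n\times\K^n$ and a maximal resistive structure $\cR\subset\K^r\times\K^r$. Its equations are
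\[
(-\dot x,f_R,y,e,e_R,u)\in\cD,\qquad(x,e)\in\cL,\qquad(f_R,e_R)\in\cR,
\]
with $x\in C^1$ and all other functions continuous.
\end{defn}

Eliminating the resistive variables gives \eqref{e:pair} with
\[
\cM=\{(f,y,e,u):(f,f_R,y,e,e_R,u)\in\cD\text{ for some }(f_R,e_R)\in\cR\}.
\]
Here and below, eliminated variables can be recovered as continuous functions, because a linear surjection has a linear right inverse.

This $\cM$ is maximal monotone. To see this, reverse the sign of the form on $\K^r\times\K^r$ and apply Lemma~\ref{l:split}(iii) to $\cD\times\cR$ and to the space $\cI$ of all vectors $((0,f_R,0,0,e_R,0),(f_R,e_R))$. Conversely, every maximal monotone $\cM$ arises in this way, by Lemma~\ref{l:ext}(ii) with $\cR=\{(-w,w)\}$ and a reordering of coordinates. Thus, as shown in \cite{vdSM22}, the geometric systems are the inclusions \eqref{e:pair} in which $\cM$ is maximal monotone and $\cL$ is a Lagrange structure.

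\subsection{pH descriptor systems}
\begin{defn}[\cite{MU23,GPPS23}]\label{d:desc}
A \emph{pH descriptor system} of order $n$ is a system \eqref{e:dae} with $E,Q,J,R\in\K^{n\times n}$, $B,P\in\K^{n\times m}$ and $S,N\in\K^{m\times m}$, where $E^*Q$, $R$, $S$ are Hermitian, $J$, $N$ are skew-Hermitian, and
\[
W:=\begin{bmatrix}Q^*RQ&Q^*P\\P^*Q&S\end{bmatrix}\ge0.
\]
The functions $u,z,y$ are required to be continuous, with $Ez\in C^1$.
\end{defn}

With $x=Ez$ and $e=Qz$, this is \eqref{e:pair} for
\begin{equation}\label{e:descpair}
\cL=\ran\begin{bmatrix}E\\Q\end{bmatrix},\quad
\cM=\{(\Lambda a,a):a\in\ran Q\times\K^m\},\quad
\Lambda=\begin{bmatrix}R&P\\P^*&S\end{bmatrix}+\begin{bmatrix}-J&-B\\B^*&N\end{bmatrix}.
\end{equation}
Here $\ker\cL=E\ker Q$, and the Hamiltonian is $\frac12z^*Q^*Ez$. The component of $z$ in $\ker E\cap\ker Q$ does not enter \eqref{e:dae}. So if \eqref{e:kernel} fails, the DAE has more equations than effective unknowns.

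The next lemma collects three known conversions, from \cite{vdSM22}, \cite{GPPS23} and \cite{MU23} respectively, in the form in which we use them.

\begin{lem}\label{l:conv}\leavevmode
\begin{itemize}
\item[\rm(i)] Let $\cM$ be maximal monotone and let $\cL=\ran\sv{E_\cL}{Q_\cL}$ be a Lagrange structure, with $E_\cL,Q_\cL\in\K^{n\times n}$. There is a pH descriptor system of order $n+\dim\ker\cM$ with $E=\diag(E_\cL,0)$ and $Q=\diag(Q_\cL,I)$ whose triples $(u,Ez,y)$ are exactly the triples $(u,(x,0),y)$ coming from \eqref{e:pair}. It satisfies \eqref{e:kernel} and has the same Hamiltonian.
\item[\rm(ii)] A pH descriptor system satisfying \eqref{e:kernel} has the same trajectories as a geometric pH system with $\cL=\ran\sv EQ$.
\item[\rm(iii)] A pH descriptor system with $Q=I$ can be brought to the form $Q=I$, $P=0$, $S=0$ by adding $\rank S$ variables. This replaces $E$ by $\diag(E,0)$ and leaves the pairs $(u,y)$ unchanged.
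\end{itemize}
\end{lem}
\begin{proof}
(i) Take any representation \eqref{e:graph} with $F+F^*\ge0$, and partition $F$ and $G$ according to $\K^n\times\K^m$. The first inclusion in \eqref{e:pair} says that, for some $\lambda$,
\[
\begin{bmatrix}-\dot x\\0\\y\end{bmatrix}
=\begin{bmatrix}F_{11}&-G_1&F_{12}\\G_1^*&0&G_2^*\\F_{21}&-G_2&F_{22}\end{bmatrix}
\begin{bmatrix}e\\\lambda\\u\end{bmatrix}.
\]
This matrix has positive semidefinite Hermitian part, and we take it as $\Lambda$. Put $x=E_\cL\zeta$, $e=Q_\cL\zeta$ and $z=(\zeta,\lambda)$. We note for later that $S$ is the Hermitian part of $F_{22}$.

(ii) Under \eqref{e:kernel}, the space $\cL$ in \eqref{e:descpair} is a Lagrange structure. The space $\cM$ in \eqref{e:descpair} has trivial kernel, hence so does its extension from Lemma~\ref{l:ext}(i). The extension therefore has no new elements with $e\in\ran Q$, and it gives the same trajectories.

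(iii) Taking a Schur complement, write $W=\diag(R_0,0)+[W_1,W_2]^*[W_1,W_2]$, where $R_0\ge0$ and $[W_1,W_2]$ has $\rank S$ rows. Then \eqref{e:dae} is equivalent to
\[
\ddt Ez=(J-R_0)z-W_1^*w+Bu,\qquad 0=W_1z-w+W_2u,\qquad y=B^*z+W_2^*w+Nu,
\]
which has the required form in the variable $(z,w)$.
\end{proof}

The resistive structure in \cite[Theorem 18]{GPPS23} is the graph of $-\sm RP{P^*}S$. For singular $Q$ this matrix need not be semidefinite, cf.\ \cite[Remark 3.4]{CGH22}. The extension used in (ii) takes care of this case.

\subsection{The core of a pH system}
Besides \eqref{e:pair} we shall consider descriptor systems without structure,
\begin{equation}\label{e:unstr}
\ddt E_0z=A_0z+B_0u,\qquad y=C_0z+D_0u,
\end{equation}
with the solution concept of Definition~\ref{d:desc} and possibly rectangular $E_0,A_0$. Both \eqref{e:pair} and \eqref{e:unstr} have the form $(\dot x,x,e,u,y)\in\cS$ for a subspace $\cS$, where in the second case $x=E_0z$ and $e=z$. Starting from $X_0=\dom\cL$ or $X_0=\ran E_0$, define
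\begin{equation}\label{e:wong}
X_{k+1}=\{x:(v,x,e,u,y)\in\cS\text{ for some }v\in X_k\text{ and some }e,u,y\}.
\end{equation}
These spaces decrease and become equal to a space $X$ after finitely many steps. Let $\wt V$ consist of the elements of $\cS$ with $v\in X$, and let $V$ be obtained from $\wt V$ by deleting $e$. The $x$-components of $V$ fill out $X$. If a state trajectory lies in $X_k$, so does its derivative, and hence the trajectory lies in $X_{k+1}$. Thus $\cS$ and $\wt V$ have the same trajectories.

\begin{defn}
A \emph{state system} $(X,V)$ consists of a finite-dimensional space $X$ and a subspace $V\subset X\times X\times\K^m\times\K^m$ whose projection onto the second factor is $X$. Its \emph{solutions} are the continuous functions $(u,x,y)$ with $x\in C^1$ and $(\dot x,x,u,y)\in V$. The resulting pairs $(u,y)$ form its \emph{external behavior}. A \emph{core} $(X,V,h)$ is a state system with a Hermitian form $h$ on $X$ such that
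\[
\delta(v,x,u,y):=\Re\ip yu-\Re h(v,x)\ge0\quad\text{on }V.
\]
\end{defn}

The core of a pH system is given by the spaces $X,V$ constructed above and the restriction $h$ of $h_\cL$ to $X$. The form $\delta$ is the dissipated power.

In a state system, choose a linear right inverse of the projection $V\to X$ and a basis of its kernel. The solutions are then those of a system
\begin{equation}\label{e:drive}
\dot x=A_1x+B_1d,\qquad (u,y)=C_1x+D_1d,
\end{equation}
with arbitrary $x(0)\in X$ and arbitrary continuous $d$. Constant functions $d$ show that every point of $V$ is attained by a solution at $t=0$. The same argument applies to $\wt V$. So $V$ is determined by the solutions, and $\wt V$ by the trajectories.

\begin{defn}
Two pH systems, each of either kind, are
\begin{itemize}
\item[(i)] \emph{externally equivalent} if they have the same external behavior;
\item[(ii)] \emph{state equivalent} if their cores are isomorphic, that is, if there is a linear bijection $T$ between their spaces $X$ which preserves the Hamiltonian and for which $(u,x,y)\mapsto(u,Tx,y)$ is a bijection of the solutions;
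\item[(iii)] \emph{fully equivalent} if they have the same trajectories $(u,x,e,y)$.
\end{itemize}
\end{defn}

Each notion implies the preceding one. Theorem~15 of \cite{GPPS23} provides an external equivalence, and Theorem~18 there provides a full equivalence.

\begin{defn}\label{d:inv}
For a core $(X,V,h)$ put
\[
Z=\{x\in X:h(x,X)=0\},\qquad \cA=\{(x,v)\in Z\times Z:(v,x,0,0)\in V\},\qquad Z_0=\ker\cA.
\]
Let $Z_\infty$ be the union of the increasing spaces
\[
Z^{(0)}=\{0\},\qquad Z^{(k+1)}=\{v:(x,v)\in\cA\text{ for some }x\in Z^{(k)}\}.
\]
Further, let
\[
\nu=\dim X+\dim Z-\dim Z_0,\qquad \rho=\rank\delta|_V,\qquad \kappa=\dim\{(v,y):(v,0,0,y)\in V\}.
\]
Finally, let $\mu$ be the dimension, for all but finitely many $\lambda\in\C$, of
\[
\cW(\lambda)=\{(u,y):(\lambda x,x,u,y)\in V\text{ for some }x\}.
\]
If $\K=\R$, all spaces and solution sets are complexified whenever $\cW(\lambda)$ is involved.
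\end{defn}

The relation $\cA$ describes the dynamics that neither the energy form nor the ports can detect. Its equilibria form $Z_0$, and its chains starting at zero fill out $Z_\infty$. The number $\mu$ counts the free port variables. For a subspace $U\subset X$ we write $V/U$ for the image of $V$ under $(v,x,u,y)\mapsto(v+U,x+U,u,y)$. Then $(X/U,V/U)$ is a state system. If $U\subset Z$, it is a core for the induced form.

\begin{lem}\label{l:mu}\leavevmode
\begin{itemize}
\item[\rm(i)] The number $\mu$ is well defined and depends only on the external behavior.
\item[\rm(ii)] Every geometric pH system has $\mu=m$. A pH descriptor system has $\mu=m$ if and only if \eqref{e:rank} holds.
\item[\rm(iii)] Every core satisfies $\mu\le\dim V-\dim X$ and $\mu\le\dim(V/Z)-\dim(X/Z)\le m$.
\end{itemize}
\end{lem}
\begin{proof}
(i) With $w=(u,y)$, describe $V$ in coordinates by equations
\begin{equation}\label{e:kerrep}
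\Gamma_1v+\Gamma_2x+\Gamma_3w=0.
\end{equation}
Let $\Phi$ be a polynomial matrix whose rows are a basis of the left kernel of $s\Gamma_1+\Gamma_2$ over $\C(s)$. For $\lambda$ outside a finite set we have $\ker\Phi(\lambda)=\ran(\lambda\Gamma_1+\Gamma_2)$, and $\cW(\lambda)=\ker\Phi(\lambda)\Gamma_3$ has constant dimension. Every $w$ in the external behavior satisfies $\Phi(\ddt)\Gamma_3w=0$ as a distribution on $(0,\infty)$. For these $\lambda$, therefore, $w_0\in\cW(\lambda)$ if and only if $\mathrm e^{\lambda t}w_0$ belongs to the external behavior.

(ii) For the inclusions \eqref{e:pair} we have
\[
\cW(\lambda)=\{(u,y):(-\lambda x,y,e,u)\in\cM\text{ for some }(x,e)\in\cL\},
\]
since multiplying such a tuple $(u,x,e,y)$ by $\mathrm e^{\lambda t}$ gives a trajectory. Let the system be geometric and let $\lambda\ne0$ be imaginary. Then $\cI=\{(-\lambda x,0,e,0):(x,e)\in\cL\}$ is neutral of dimension $n$, and $\cI\op=\cI\oplus\{(0,y,0,u)\}$. Lemma~\ref{l:split}(iii) gives $\dim\cW(\lambda)=m$.

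For a descriptor system, let $k_1$ and $k_2$ be the left and right sides of \eqref{e:rank}. For generic $\lambda$, the pairs $(z,u)$ with $(\lambda E-(J-R)Q)z=(B-P)u$ form a space of dimension $n+m-k_1$. It is mapped onto $\cW(\lambda)$ with a kernel of dimension $n-k_2$. Hence $\mu=m-k_1+k_2$.

(iii) If $\lambda$ is not an eigenvalue of $A_1$ in \eqref{e:drive}, the map $V\to X$, $(v,x,u,y)\mapsto v-\lambda x$, is onto. Its kernel is mapped onto $\cW(\lambda)$, so $\mu\le\dim V-\dim X$. Passing to $V/Z$ can only enlarge $\cW(\lambda)$, which gives the second inequality. The form $\delta$ makes $(X/Z)^2\times\K^{2m}$ a split space in which $V/Z$ is nonnegative. So Lemma~\ref{l:split}(i) gives the third.
\end{proof}

A subspace $U\subset X$ is called \emph{silent} if for every $x\in U$ there is $v\in U$ with $(v,x,0,0)\in V$. These are the output-nulling subspaces of \eqref{e:drive}. Sums of silent subspaces are silent, and $Z_0$ is silent.

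\begin{lem}\label{l:silent}
If $U$ is silent, then $(X/U,V/U)$ has the same external behavior as $(X,V)$, and its number $\kappa$ is not larger. The preimage in $X$ of a silent subspace of $X/U$ is silent.
\end{lem}
\begin{proof}
Choose a linear map $T:U\to U$ with $(T\xi,\xi,0,0)\in V$ for $\xi\in U$. By adding such vectors, we can represent any element of $V/U$ by an element of $V$ whose $x$-component is prescribed within its coset. This proves the claims on $\kappa$ and on preimages.

Solutions of $V$ project to solutions of $V/U$. Conversely, fix a complement $X^c$ of $U$. A solution of $V/U$ lifts to a continuous function $(v,x^c,u,y)$ with values in $V$, where $x^c$ is a $C^1$ function with values in $X^c$ and $v-\dot x^c$ takes values in $U$. Solve $\dot\xi=T\xi+v-\dot x^c$ in $U$ and put $x=x^c+\xi$. Then $\dot x=v+T\xi$, so $(u,x,y)$ is a solution of $V$.
\end{proof}

\section{Conversion between the two formulations}\label{s:equiv}
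We first determine which cores belong to geometric systems and how large their realizations must be. The two conversions are then deduced from these results.

\subsection{Realization of cores}
We begin with the obstruction.

\begin{prop}\label{p:nec}
The core of a geometric pH system satisfies $\ker\cL\subset Z_0$ and $Z=\ker\cL+Z_\infty$.
\end{prop}
\begin{proof}
Each $c\in\ker\cL$ is the state of a constant trajectory with $e=0$ and $u=y=0$, so $\ker\cL\subset Z_0$. Let $X_k$ be the spaces \eqref{e:wong}. We have $X\cap X_k^\circ\subset Z$, with equality for large $k$. It therefore suffices to prove
\[
X\cap X_k^\circ\subset\ker\cL+Z_\infty\qquad(k\ge0).
\]
For $k=0$ this holds because $X_0^\circ=\ker\cL$. Assume it for $k$, and let $x\in X\cap X_{k+1}^\circ$.

Put $\Xi=\{(f,y,e,u):f\in X_k\}$, and let $\cE$ be the space of $e$-components of $\cM\cap\Xi$. If $e\in\cE$ and $(x',e)\in\cL$, then $x'\in X_{k+1}$, so $\ip xe=h_\cL(x,x')=0$. Hence
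\[
x\in(\cE\cap\ran\cL)^\perp=\cE^\perp+\ker\cL.
\]
Write $x=v+c$ with $v\perp\cE$ and $c\in\ker\cL$. Then $v\in Z$, and
\[
(-v,0,0,0)\in(\cM\cap\Xi)\op=\cM\op+\{(0,0,e,0):e\perp X_k\}.
\]
So there is $e'\perp X_k$ with $a:=(-v,0,e',0)\in\cM\op$. Since $v\in X\subset X_k$, the vector $a$ is neutral, and Lemma~\ref{l:split}(ii) gives $a\in\cM$.

As $\ker\cL\subset X_k$, we have $e'\in\ran\cL$. Choose $x'$ with $(x',e')\in\cL$. Then $x'\in X_k^\circ$. Moreover $(v,x',e',0,0)\in\wt V$ because $v\in X$, and so $x'\in X$. By the induction hypothesis, $x'=c'+x''$ with $c'\in\ker\cL$ and $x''\in Z_\infty$. Subtracting $(0,c',0,0)\in V$ from $(v,x',0,0)\in V$ shows that $(x'',v)\in\cA$. Thus $v\in Z_\infty$, which completes the induction.
\end{proof}

The converse holds even with the Lagrange structure and the efforts prescribed. The difficulty is that enlarging a monotone subspace usually creates new trajectories.

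\begin{prop}\label{p:suff}
Let $(X,V,h)$ be a core with $\mu=m$ and $X\subset\K^n$. Let $\cL\subset\K^n\times\K^n$ be a Lagrange structure with
\[
X\subset\dom\cL,\qquad h_\cL=h\text{ on }X,\qquad\ker\cL\subset Z_0,\qquad Z=\ker\cL+Z_\infty.
\]
Let $\wt V$ be a space of tuples $(v,x,e,u,y)$ with $(x,e)\in\cL$. Assume that deleting $e$ maps $\wt V$ onto $V$, and that $(0,c,0,0,0)\in\wt V$ for all $c\in\ker\cL$.
\begin{itemize}
\item[\rm(i)] There is a geometric pH system $(\cD,\cL,\cR)$ with $\rho$ resistive ports whose trajectories are exactly those of $(\dot x,x,e,u,y)\in\wt V$.
\item[\rm(ii)] If $\cL=\gr H$ and $X^\circ=Z$, these are also the trajectories of \eqref{e:pair} for some maximal monotone $\cM$ with $\dim\ker\cM=\kappa$.
\end{itemize}
\end{prop}
\begin{proof}
Choose $Y$ with $X^\circ=Z\oplus Y$. Since $X\cap X^\circ=Z$, we have $X\cap Y=\{0\}$. Define
\[
\cM_0=\{(f-v,y,e,u):(v,x,e,u,y)\in\wt V,\ f\in Y\},\qquad
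\cN=\{(f,0,e,0):f\in X,\ e\perp X\}.
\]
In the definition of $\cM_0$ we have $\ip fe=h_\cL(f,x)=0$, so the quadratic form of the displayed element equals $\delta(v,x,u,y)$. Thus $\cM_0$ is monotone, and the form has rank $\rho$ on it. The space $\cN$ is neutral. Let $\cM$ be any monotone subspace with
\begin{equation}\label{e:trans}
\cM\supset\cM_0,\qquad\cM\cap\cN\subset\cM_0,
\end{equation}
and let $X'$, $\wt V'$, $V'$ be the spaces associated with \eqref{e:pair} for $\cM$ and $\cL$. Every point of $\wt V$ lies on a trajectory of $\wt V$, which is also a trajectory of \eqref{e:pair}. So $\wt V\subset\wt V'$. We show that equality holds.

\emph{Step 1: $X'=X$.} Let $(u,x,e,y)$ be a trajectory of \eqref{e:pair}. By Lemma~\ref{l:split}(i), the vector $(-\dot x,y,e,u)$ is at all times orthogonal to each neutral vector of $\cM_0$. The vectors $(f,0,0,0)$ with $f\in Y$ give $h_\cL(x(t),Y)=0$.

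Next let $(x_0,v_0)\in\cA$, and choose $e_0$ with $(v_0,x_0,e_0,0,0)\in\wt V$. The vector $(-v_0,0,e_0,0)\in\cM_0$ is neutral. Hence $\ip{\dot x}{e_0}+\ip e{v_0}=0$, that is,
\[
\ddt h_\cL(x(t),x_0)+h_\cL(x(t),v_0)=0.
\]
By induction on $k$, it follows that $h_\cL(x(t),Z^{(k)})=0$ for all $t$ and $k$. So $x(t)$ is $h_\cL$-orthogonal to $\ker\cL+Z_\infty+Y=X^\circ$, and \eqref{e:circ} gives $x(t)\in X$.

\emph{Step 2: $\wt V'=\wt V$.} By Step 1, $(X,V',h)$ is a core with $V\subset V'$. Lemma~\ref{l:mu}(iii) gives
\[
\dim(V'/Z)\le\dim(X/Z)+m=\dim(V/Z),
\]
so $V'/Z=V/Z$. Modulo $\wt V$, each element of $\wt V'$ thus has the form $b=(v_0,x_0,e_0,0,0)$ with $v_0,x_0\in Z$. Here $e_0\perp X$, so $(-v_0,0,e_0,0)\in\cM\cap\cN\subset\cM_0$. Hence there is $(v_1,x_1,e_0,0,0)\in\wt V$ with $v_1-v_0\in X\cap Y=\{0\}$. Since $x_0-x_1\in\ker\cL$, we conclude that $b\in\wt V$.

\emph{Step 3: choice of $\cM$.} Lemma~\ref{l:ext}(ii) provides a Dirac structure which, together with $\cR=\{(-w,w):w\in\K^\rho\}$, yields a space $\cM$ satisfying \eqref{e:trans}. This proves (i).

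For (ii), take $\cM$ from Lemma~\ref{l:ext}(i). It satisfies \eqref{e:trans} and $\ker\cM=\ker\cM_0$. Now $Y=\{0\}$, so $\ker\cM_0$ consists of the pairs $(-v,y)$ with $(v,x,0,y)\in V$ for some $x\in\ker H$. As $\ker H\subset Z_0$, we may take $x=0$. Hence $\dim\ker\cM=\kappa$.
\end{proof}

We now choose $\cL$ as small as possible and prove matching lower bounds.

\begin{prop}\label{p:dim}\leavevmode
\begin{itemize}
\item[\rm(i)] Let a core satisfy $\mu=m$ and $Z=U+Z_\infty$ for a subspace $U\subset Z_0$, and put $n_U=\dim X+\dim Z-\dim U$. Up to isomorphism, it is the core of a geometric pH system with $n_U$ states and $\rho$ resistive ports. It is also the core of a pH descriptor system of order $n_U+\kappa$ satisfying \eqref{e:kernel}. If $U=\{0\}$, one can take $Q=I$. If $U=Z$ and $h\ge0$, one can take $\cL$ nonnegative.
\item[\rm(ii)] Every geometric pH system satisfies $n\ge\nu$ and $r\ge\rho$.
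\item[\rm(iii)] Every pH descriptor system of order $n$ satisfies $\rank W\ge\rho$ and
\[
n\ge\dim X+\dim Z-\dim(E\ker Q)+\kappa\ge\nu+\kappa.
\]
\end{itemize}
\end{prop}
\begin{proof}
(i) Write $Z=Z^c\oplus U$ and $X=X^c\oplus Z^c\oplus U$, and choose bases of the three summands. Let $H_1$ be the invertible matrix of $h$ on $X^c$. Adjoin a second copy of $Z^c$ as a fourth summand. On the resulting space $\K^{n_U}$ put
\[
H=\begin{bmatrix}H_1&0&0&0\\0&0&0&I\\0&0&0&0\\0&I&0&0\end{bmatrix},\qquad\cL=\gr H.
\]
Then $h_\cL=h$ on $X$, $\ker\cL=U$ and $X^\circ=Z$. Apply Proposition~\ref{p:suff} to $\wt V=\{(v,x,Hx,u,y):(v,x,u,y)\in V\}$. Its first part gives the geometric system. Its second part and Lemma~\ref{l:conv}(i) give the descriptor system, with $(E_\cL,Q_\cL)=(I,H)$. If $U=\{0\}$, we may use $(E_\cL,Q_\cL)=(H^{-1},I)$ instead. If $U=Z$ and $h\ge0$, then $H\ge0$.

(ii) Since $Z\subset X^\circ$ and $\ker\cL\subset Z_0$, formula \eqref{e:circ} gives $\dim X+\dim Z\le n+\dim Z_0$. Next, choose the resistive variables as a linear function $V\to\cR$. Then $\delta=-\ip{f_R}{e_R}$, so $\rho\le\dim\cR=r$.

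(iii) Choosing $z$ as a linear function on $V$ gives $\delta=\ip{W\sv zu}{\sv zu}$, so $\rho\le\rank W$. The elements of $E\ker Q$ are states of constant trajectories with $e=0$ and $u=y=0$. Hence $E\ker Q\subset Z_0$, which is the last inequality.

Each $(v,0,0,y)\in V$ has $v=(J-R)Qz$ and $y=(B+P)^*Qz$ for some $z\in\ker E$. Lifting a basis, we obtain a subspace $U_1\subset\ker E$ of dimension $\kappa$ on which $Q$ is injective. Let $U_2$ be a subspace that $E$ maps bijectively onto a complement of $E\ker Q$ in $Z$. Then $U_1\cap U_2=\{0\}$.

If $Q(z_1+z_2)=0$ with $z_j\in U_j$, then $Ez_2=E(z_1+z_2)\in E\ker Q$. This forces $z_2=0$ and then $z_1=0$. So $Q$ is injective on $U_1\oplus U_2$. For $z$ in this sum and $x\in X$ we have $\ip x{Qz}=h(x,Ez)=0$. Therefore $\dim U_1+\dim U_2\le n-\dim X$, which is the first inequality.
\end{proof}

For external equivalence, the obstruction in Proposition~\ref{p:nec} can be factored out.

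\begin{prop}\label{p:external}
A core with $\mu=m$ has the external behavior of a pH descriptor system with $Q=I$ and order at most $\nu+\min\{\kappa,m\}$.
\end{prop}
\begin{proof}
Let $U$ be the largest silent subspace of $Z$, so that $Z_0\subset U$. We use primes for the quotient core on $X'=X/U$. By Lemmas~\ref{l:silent} and~\ref{l:mu}(i), it has the same external behavior, $\mu'=m$ and $\kappa'\le\kappa$. Moreover $Z'=Z/U$ contains no nonzero silent subspace.

The relation $\cA'$ is isomorphic to the kernel of the map $V'\to V'/Z'$. So Lemma~\ref{l:mu}(iii) gives
\begin{equation}\label{e:count}
\dim\cA'=\dim V'-(\dim X'-\dim Z'+m)\ge\dim Z'.
\end{equation}
The silent space $\ker\cA'$ is trivial. Hence the map $\cA'\to Z'$, $(x,v)\mapsto v$, is injective, and by \eqref{e:count} it is bijective. Equality in \eqref{e:count} gives $\dim V'-\dim X'=m$, so $\kappa'\le m$. Also, $\cA'=\{(Tv,v):v\in Z'\}$ for a linear map $T$ on $Z'$.

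For large $k$, the map $T$ is bijective on $\ran T^k$. This space is therefore silent and hence trivial. So $T$ is nilpotent, and $Z'_\infty=\bigcup_k\ker T^k=Z'$. Proposition~\ref{p:dim}(i), applied with the zero subspace, now realizes the quotient core with $Q=I$ and order
\[
\dim X'+\dim Z'+\kappa'=\dim X+\dim Z-2\dim U+\kappa'\le\nu+\min\{\kappa,m\}.\qedhere
\]
\end{proof}

\subsection{From geometric to descriptor systems}
The first theorem places no sign condition on the Lagrange structure.

\begin{thm}\label{t:g2d}
Let $(\cD,\cL,\cR)$ be a geometric pH system with $n$ states, $r$ resistive ports and $m$ external ports, and with invariants as in Definition~\ref{d:inv}.
\begin{itemize}
\item[\rm(i)] The least order of a state equivalent pH descriptor system is $\nu+\kappa$. It is attained by a system satisfying \eqref{e:kernel}, and $\nu+\kappa\le n+r+\dim\ker\cD$.
\item[\rm(ii)] A state equivalent pH descriptor system with invertible $Q$ exists if and only if $Z=Z_\infty$. The least order of such a system is then $\dim X+\dim Z+\kappa$, and it is attained with $Q=I$.
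\item[\rm(iii)] There is an externally equivalent pH descriptor system with $Q=I$ and order at most $\nu+\min\{\kappa,m\}\le n+m$. There is also one with $Q=I$, $P=0$, $S=0$ and order at most $n+2m$.
\end{itemize}
\end{thm}
\begin{proof}
Lemma~\ref{l:mu}(ii) and Proposition~\ref{p:nec} give $\mu=m$ and $Z=Z_0+Z_\infty$.

(i) Proposition~\ref{p:dim}(i) with $U=Z_0$ gives a system of order $\nu+\kappa$, and Proposition~\ref{p:dim}(iii) shows that this is minimal. In particular $\nu+\kappa\le n+\dim\ker\cM$, by Lemma~\ref{l:conv}(i). Consider the space of vectors $(f,f_R,y,0,e_R,0)\in\cD$ with $(f_R,e_R)\in\cR$. It maps onto $\ker\cM$, and the kernel of its projection to $\cR$ embeds in $\ker\cD$. So $\dim\ker\cM\le r+\dim\ker\cD$.

(ii) If $Q$ is invertible, then \eqref{e:kernel} holds and $E\ker Q=\{0\}$. Lemma~\ref{l:conv}(ii) and Proposition~\ref{p:nec} then give $Z=Z_\infty$. The remaining claims follow from Proposition~\ref{p:dim}(i) with $U=\{0\}$ and from Proposition~\ref{p:dim}(iii).

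(iii) Combine Proposition~\ref{p:external}, Proposition~\ref{p:dim}(ii) and Lemma~\ref{l:conv}(iii), using $\rank S\le m$.
\end{proof}

For nonnegative $\cL$ we can find the least order under external equivalence as well. Part (ii) below is the optimal order for the normal form of \cite[Theorem 15]{GPPS23}.

\begin{thm}\label{t:passive}
Let $(\cD,\cL,\cR)$ be a geometric pH system with nonnegative $\cL$. Let $U$ be the largest silent subspace of $X$, put $n'=\dim(X/U)$, and define
\[
V_0=\{(v,x,u,y)\in V/U:x=0\},\qquad V_{00}=\{(v,x,u,y)\in V_0:u=0\}.
\]
Let $\kappa'=\dim V_{00}$, and let $\sigma'$ be the rank of the form $\Re\ip yu$ on $V_0$. Then $n'\le n$ and $\kappa'+\sigma'\le m$, and the following hold.
\begin{itemize}
\item[\rm(i)] The least order of a system \eqref{e:unstr} with the same external behavior is $n'+\kappa'$. It is attained by a pH descriptor system with $Q=I$ and $E\ge0$.
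\item[\rm(ii)] The least order of such a system with $D_0=-D_0^*$ is $n'+\kappa'+\sigma'$. It is attained by a pH descriptor system with $Q=I$, $E\ge0$, $P=0$ and $S=0$.
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: the quotient.} Since $h_\cL\ge0$, we have $Z=\ker\cL\subset U$. So $U$ has an $h$-orthogonal complement $X^c$ in $X$ on which $h$ is positive definite. Transport this form from $X^c$ to a form $h'$ on $X'=X/U$. Every element of $V'=V/U$ has a representative in $V$ with $x\in X^c$, and then $h'(v+U,x+U)=h(v,x)$. Thus $(X',V',h')$ is a core with $h'>0$.

By Lemma~\ref{l:silent}, this core has the given external behavior and no nonzero silent subspace. Lemma~\ref{l:mu} gives $\dim V'=n'+m$, so $\dim V_0=m$. A vector $(v,0,0,0)\in V'$ is neutral for $\delta$ and hence orthogonal to $V'$. This means $h'(v,X')=0$, so
\begin{equation}\label{e:inj}
(v,0,0,0)\in V'\quad\Longrightarrow\quad v=0.
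\end{equation}
The neutral vectors of $V_0$ form a subspace of dimension $m-\sigma'$ that contains $V_{00}$. Hence $\kappa'+\sigma'\le m$.

\emph{Step 2: construction.} Identify $X'$ with $\K^{n'}$ by an $h'$-orthonormal basis. Then $\cM'=\{(-v,y,x,u):(v,x,u,y)\in V'\}$ is maximal monotone with $\dim\ker\cM'=\kappa'$. Lemma~\ref{l:conv}(i) with $E_\cL=Q_\cL=I$ gives the system required in (i).

For (ii), represent $\cM'$ as in \eqref{e:graph}. By \eqref{e:inj}, the lower block $G_2$ of $G$ is injective, so
\[
\K^{n'+m}=\ker G^*\oplus(\{0\}\times\ran G_2).
\]
Let $T$ be the projection onto the first summand along the second. Replace $F$ by $\wh F=FT-T^*F^*(I-T)$. This matrix agrees with $F$ on $\ker G^*$ and satisfies $\Re\ip{\wh Fa}a=\Re\ip{FTa}{Ta}\ge0$. Moreover, $T$ maps $\{0\}\times\K^m$ onto its intersection with $\ker G^*$, which consists of the pairs $(0,u)$ occurring in $V_0$. On such a pair the form of $F$ equals $\Re\ip yu$. So the resulting matrix $S$ has rank $\sigma'$, and Lemma~\ref{l:conv}(iii) gives the system required in (ii).

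\emph{Step 3: comparison with other realizations.} Describe $V'$ by equations \eqref{e:kerrep}. The matrix $\lambda\Gamma_1+\Gamma_2$ is injective for every $\lambda\in\C$. Otherwise a kernel vector, or its real and imaginary parts if $\K=\R$, would span a nonzero silent subspace. By the Smith form, $s\Gamma_1+\Gamma_2$ has a polynomial left inverse. Hence there is a polynomial matrix $\Theta$ such that every solution of $V'$ satisfies $x=\Theta(\ddt)w$ as a distribution on $(0,\infty)$, where $w=(u,y)$.

Let a system \eqref{e:unstr} of order $\ell$ have the same external behavior. Write its state system $(\wh X,\wh V)$ in the form \eqref{e:drive}, with state $\hat x$. Division of $\Theta(s)C_1$ by $sI-A_1$ gives a constant matrix $\Pi$ and a polynomial matrix $\Psi$ such that solutions of $V'$ and $\wh V$ with the same $w$ satisfy
\[
x=\Pi\hat x+\Psi(\ddt)d.
\]
Thus $\Psi(\ddt)d$ is of class $C^1$ for every continuous $d$. For a nonzero scalar polynomial $\psi$, however, $\psi(\ddt)g\in C^1$ implies $g\in C^1$. So $\Psi=0$ and $x=\Pi\hat x$. It follows that $\Pi:\wh X\to X'$ is onto and that $(v,\hat x,u,y)\mapsto(\Pi v,\Pi\hat x,u,y)$ maps $\wh V$ onto $V'$.

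\emph{Step 4: lower bounds.} By Step 3, we can assign linearly to each $(v,0,u,y)\in V_0$ a vector $z$ with $E_0z\in\ker\Pi$ and $y=C_0z+D_0u$. These vectors lie in a space of dimension
\[
\dim\ker E_0+\dim\wh X-n'\le\ell-n'.
\]
So the kernel $\cO$ of the assignment has dimension at least $m-\ell+n'$, and $y=D_0u$ on $\cO$. By \eqref{e:inj}, $\cO\cap V_{00}=\{0\}$. Hence $\dim\cO+\kappa'\le m$, which gives $\ell\ge n'+\kappa'$. If $D_0=-D_0^*$, then $\cO$ is neutral. In that case $\dim\cO+\kappa'\le m-\sigma'$, which gives $\ell\ge n'+\kappa'+\sigma'$.
\end{proof}

\begin{rem}
{\bf(a)} The bound $n+m$ in Theorem~\ref{t:g2d}(iii) is attained. Take $n=m$, $r=0$, $\cL=\gr I$ and $\cD=\{(-y,y,u,u)\}$. This describes $m$ capacitors, with $x=u$ and $y=\dot u$. Here $n'=\kappa'=m$, so every descriptor realization has order at least $2m$.

\smallskip\noindent
{\bf(b)} The lower bounds in Theorem~\ref{t:passive} are of the kind found by Kuijper and Schumacher \cite{KS91,Kui92}. We proved them for the present solution concept. Storage functions for passive behaviors that need not be controllable were constructed by Hughes \cite{Hug17}, and pH realizations of positive real transfer functions are studied in \cite{CGH22,CM24}.
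\end{rem}

\subsection{From descriptor to geometric systems}
We come to the main result, in which \eqref{e:kernel} is not assumed.

\begin{thm}\label{t:d2g}
Let $\Sigma$ be a pH descriptor system of order $n$, with invariants as in Definition~\ref{d:inv}.
\begin{itemize}
\item[\rm(i)] $\Sigma$ is externally equivalent to a geometric pH system if and only if \eqref{e:rank} holds. It is then also externally equivalent to a pH descriptor system with $Q=I$ and order at most $n$.
\item[\rm(ii)] $\Sigma$ is state equivalent to a geometric pH system if and only if \eqref{e:rank} holds and
\[
Z=Z_0+Z_\infty.
\]
Among these geometric systems, the least number of states is $\nu\le n$ and the least number of resistive ports is $\rho\le\rank W$. One system attains both.
\item[\rm(iii)] $\Sigma$ is fully equivalent to a geometric pH system if and only if \eqref{e:rank} holds and
\[
Z=E\ker Q+Z_\infty.
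\]
The least number of resistive ports is again $\rho$, and it is attained with $\cL\supset\ran\sv EQ$.
\item[\rm(iv)] $\Sigma$ is state equivalent to a geometric pH system with nonnegative Lagrange structure if and only if \eqref{e:rank} holds, $h\ge0$ and $Z=Z_0$.
\end{itemize}
If \eqref{e:kernel} holds, the conditions in {\rm(i)--(iii)} are satisfied.
\end{thm}
\begin{proof}
By Lemma~\ref{l:mu}, condition \eqref{e:rank} means $\mu=m$, and it is necessary in all four statements. We assume it in the proofs of (i)--(iv).

(i) Proposition~\ref{p:external} gives an externally equivalent system with $Q=I$ and order at most $\nu+\kappa$. This is at most $n$ by Proposition~\ref{p:dim}(iii). Lemma~\ref{l:conv}(ii) turns that system into a geometric one.

(ii) Necessity follows from Proposition~\ref{p:nec}, and sufficiency from Proposition~\ref{p:dim}(i) with $U=Z_0$. The system obtained there has $\nu$ states and $\rho$ resistive ports. Parts (ii) and (iii) of that proposition give minimality and the two inequalities.

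(iii) Put $U=E\ker Q$. In \eqref{e:pair}, the space $\ker\cL$ consists exactly of the states of constant trajectories with $e=0$ and $u=y=0$. A fully equivalent geometric system therefore has $\ker\cL=U$, and Proposition~\ref{p:nec} gives $Z=U+Z_\infty$.

Conversely, assume this identity. Since $\ran\sv EQ$ is symmetric, we have $\ran Q\subset U^\perp$ and
\[
\ran\sv EQ=\{(T_0e+c,e):e\in\ran Q,\ c\in U\},
\]
where $T_0:\ran Q\to U^\perp$ satisfies $\ip{T_0e}{e'}=\ip e{T_0e'}$. Split $U^\perp$ orthogonally into $\ran Q$ and its complement, and write $T_0=\sv{T_1}{T_2}$. Then $T=\sm{T_1}{T_2^*}{T_2}0$ is a Hermitian extension of $T_0$ to $U^\perp$. So
\[
\cL=\{(Te+c,e):e\in U^\perp,\ c\in U\}
\]
is a Lagrange structure that contains $\ran\sv EQ$ and has kernel $U\subset Z_0$. Proposition~\ref{p:suff}(i), applied to this $\cL$ and the space $\wt V$ of $\Sigma$, gives a fully equivalent system with $\rho$ resistive ports. This number is minimal by Proposition~\ref{p:dim}(ii).

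(iv) If $h_\cL\ge0$, then $h\ge0$, and the Cauchy--Schwarz inequality gives $Z\subset\ker\cL\subset Z_0$. The converse is Proposition~\ref{p:dim}(i) with $U=Z$.

The last assertion follows from Lemma~\ref{l:conv}(ii) and the necessity of the conditions.
\end{proof}

\begin{rem}
The following systems separate the conditions of Theorem~\ref{t:d2g}. Each has $m=1$ and $E^*Q=0$ and violates \eqref{e:kernel}. Coefficients that are not mentioned are zero.

\smallskip\noindent
{\bf(a)} Let $n=1$ and $B=1$. The equations are $u=0$ and $y=0$, and the two ranks in \eqref{e:rank} are $1$ and $0$. No geometric pH system of any size has this external behavior.

\smallskip\noindent
{\bf(b)} Let $n=2$, $Ez=(z_1,0)$, $Qz=(0,z_1)$ and $J=\sm0\alpha{-\alpha}0$ with $\alpha\in\R$. The equations are $\dot z_1=\alpha z_1$ and $y=0$, and \eqref{e:rank} holds. We have $X=Z=\K\times\{0\}$ and $Z_\infty=E\ker Q=\{0\}$. If $\alpha\ne0$, then $Z_0=\{0\}$, so an externally equivalent geometric system exists but no state equivalent one. If $\alpha=0$, then $Z_0=Z$, so a state equivalent system exists but no fully equivalent one. That a singular pencil $sE-Q$ permits such unstable modes is known from \cite{MMW18}.

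\smallskip\noindent
{\bf(c)} Let $n=3$, $Ez=(z_1,0,0)$, $Qz=(0,z_1,z_2)$, $Je=(e_3,0,-e_1)$, $R=\diag(0,1,0)$ and $B=(0,1,0)^\top$. The equations are $u=y=z_1$ and $z_2=\dot z_1$, and \eqref{e:rank} holds. Here $X=Z=Z_\infty$ has dimension one and $Z_0=\{0\}$. So a fully equivalent geometric system exists although \eqref{e:kernel} fails. Every state equivalent geometric system has at least $\nu=2$ states, and its Lagrange structure is not nonnegative.
\end{rem}

\section{Conclusion and open problems}\label{s:concl}
Without the kernel condition \eqref{e:kernel}, pH descriptor systems form a strictly larger class than geometric pH systems. Theorem~\ref{t:d2g} describes the difference exactly for external, state and full equivalence. Under state equivalence, the least dimensions are $\nu$ states and $\rho$ resistive ports on the geometric side, and order $\nu+\kappa$ on the descriptor side. All these quantities are obtained from the coefficients by finitely many steps of linear algebra.

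Under external equivalence we found the least order only for nonnegative Lagrange structures. In the indefinite case, Theorem~\ref{t:g2d}(iii) gives upper bounds. The exact value would require an optimization over different Hamiltonians, including those that depend on unobservable states. We also do not know whether the bound $n+2m$ for $P=0$ and $S=0$ is sharp there.

Our proofs rely on counting dimensions and on the termination of \eqref{e:wong}. It would be interesting to find the analogue of Proposition~\ref{p:nec} in the Hilbert space setting of \cite{FR26}, where neither is available. The discrete-time question raised in \cite{GPPS23} is not treated here.

\end{document}
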